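# Leverage Weights Govern the Errors of Random Features under Covariance Spikes of Any Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Demir and Doğan proved that random feature regression with an odd activation and a covariance spike $\theta\asymp n^\beta$, $\beta<1/2$, has the same errors as a noisy polynomial model. We compute the errors themselves and remove both restrictions. For Lipschitz activations, our formulas hold for every Gaussian or Gaussian-mixture input law, every fixed first layer whose preactivations have bounded mean square, and every label with a bounded fourth moment. They describe a population ridge problem in which each input is weighted according to its leverage. For $\theta=o(n/\log n)$ the weight is asymptotically constant, which gives second-moment universality. At $\theta\asymp n$ we prove that this universality fails. For every $\beta<1$, including the critical exponents, we obtain closed forms under a nondegeneracy condition that ReLU and tanh satisfy. They show that Hermite order $p\ge2$ lowers the error exactly when $\theta\gtrsim n^{1-1/p}$ and $\theta\alpha^2\gtrsim1$, where $\alpha$ is the spike–label alignment.

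## 1 Introduction

A random feature model (RFM) passes its input through a fixed nonlinear layer and fits a linear readout [3]. Most exact results about it rest on Gaussian equivalence, which replaces the features by Gaussian vectors with the same second moments. This requires quadratic forms in the features to concentrate. They need not do so when a few input directions carry a fixed share of the variance. We give a description that remains valid in that case:

> *Whatever the covariance, the RFM behaves like a population ridge regression in which each input is **down-weighted by its own leverage**. Gaussian equivalence is the special case of a constant weight.*

**Random feature regression.** For $x\in\mathbb R^n$ and $F\in\mathbb R^{k\times n}$, let $\phi=\sigma(Fx)+\nu z$, where $z\sim\mathcal N(0,I_k)$ is drawn independently for each sample. The usual RFM has $\nu=0$; allowing $\nu>0$ covers noisy surrogates as well. Given $m$ independent samples, the training and generalization errors are
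$$
\mathcal T=\min_w\ \frac1m\sum_{i=1}^m(y_i-w^T\phi_i)^2+\lambda\|w\|^2,\qquad \mathcal G=\mathcal L(\hat w),\tag{1}
$$
where $\hat w$ is the minimizer and $\mathcal L(w)=\mathbb E(y-w^T\phi)^2$.

**Spiked covariance and the noisy polynomial model.** Demir and Doğan [1] take $n\asymp m\asymp k$, unit vectors $\gamma,\xi$ with $\alpha=\gamma^T\xi$, and
$$
x\sim\mathcal N(0,I+\theta\gamma\gamma^T),\qquad y=\sigma_*\Big(\frac{\xi^Tx}{\sqrt{1+\theta\alpha^2}}\Big),\qquad f_a\sim\mathcal N\Big(0,\frac{I}{n+\theta}\Big),\tag{2}
$$
where the $f_a$ are the independent rows of $F$. For odd activations and $\theta\asymp n^\beta$ with $\beta<1/2$, they show that matching second moments implies matching errors. For $\mathcal G$ they need two further hypotheses, one of which posits a differentiable limit of a perturbed objective. They deduce that, for a suitable $l$, the activation may be replaced by
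$$
\hat\sigma_l(v)=\sum_{j<l}\frac{\mu_j}{j!}H_j(v)+\Big(\sum_{j\ge l}\frac{\mu_j^2}{j!}\Big)^{1/2}z.\tag{3}
$$
Here $\mu_j$ are the Hermite coefficients of $\sigma$. The case $l=2$ is the noisy linear model.

**The mechanism.** A training residual equals the leave-one-out residual divided by $1+\phi^TR\phi/m$, where $R$ is the resolvent of the other samples. The classical argument shows that this divisor is nearly the same for all $\phi$. We show only that it is nearly deterministic for each fixed $\phi$. For this it suffices that normalized linear forms in the features have fourth moments $o(m)$. The Gaussian logarithmic Sobolev inequality bounds these moments by $O(m/\log m)$ for every covariance.

**Contributions.**

1. **Exact errors for every covariance.** Theorem 1 gives deterministic equivalents for $\mathcal T$ and $\mathcal G$. For Lipschitz activations it needs no parity, no condition on the spectrum, no randomness of $F$, and no teacher model.
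2. **The range of universality.** Theorem 2 extends the universality theorem of [1] from $\beta<1/2$ to $\beta<1$, without oddness or the extra hypotheses. Proposition 5 shows that second moments do not determine the errors at $\beta=1$.
3. **The sharp phase boundary.** Theorem 3 gives closed forms in model (2). Corollary 4 turns them into a necessary and sufficient condition for the equivalence with (3).

## 2 Related Work

**Gaussian equivalence.** The isotropic theory is developed in [4, 5]. Deterministic equivalents for more general features appear in [6, 7, 8], and local laws in [9]. These works assume or prove concentration of quadratic forms, and their fixed points are scalar. Formula (8) below is the one familiar from this literature. Our contribution there is its range of validity.

**Growing spikes.** The exponents $1-1/p$ were found by Ba et al. [10] for kernel ridge regression with an aligned spike. Moniri et al. [11] study the analogous hierarchy for spiked weights. Demir and Doğan [2] obtain polynomial surrogates in the open intervals between critical exponents. Young, Montúfar and Sonthalia [12] expand the feature matrix in operator norm and stress that Hermite coefficients must be matched to each neuron's variance. Theorem 3 computes the errors at proportional width, for arbitrary alignment, and at the critical exponents themselves.

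**Beyond Gaussian equivalence.** Conditional Gaussian equivalence was introduced in [13]. It was extended in [2] to mixtures with identity-plus-finite-rank covariances and $\beta\le1$. That result compares two random models and keeps an extra hypothesis for $\mathcal G$. The closest exact result is by Dandi et al. [15], who prove the predictions of [14] for an extensive rank-one spike in the weights. They assume isotropic inputs, an odd activation with three bounded derivatives, and a spike vector with finitely many values. Theorem 1 needs none of this structure, although their equations are lower-dimensional than ours. Wen et al. [16] treat other losses in the quadratic scaling with isotropic inputs.

**Sample-dependent weights.** Such weights are classical for elliptical data [18]. Equation (4) below appears in Niu, Liao, Ling and Mahoney [17], where it describes the expected inverse of a subsampled matrix. They require the sample size to exceed the largest leverage by a logarithmic factor, so all their weights are close to one. We treat weights that vary by order one, and we obtain both errors.

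**Borrowed techniques.** We recover $\mathcal G$ from a perturbed objective, as in [1, 4]. Our leave-two-out estimate extends exchangeability arguments of the kind used in [19]. Contraction in a multiplicative metric is used for resolvent equations in [20]. The entropy lower bound in Appendix B is the one used in [21].

## 3 Preliminaries

**Notations.** We write $\|w\|_A^2=w^TAw$ and use $\preceq$ for the semidefinite order. Let $Z\sim\mathcal N(0,1)$ and let $H_j$ be the probabilists' Hermite polynomials. Put $\mu_j=\mathbb E[\sigma(Z)H_j(Z)]$ and $\tilde\mu_j=\mathbb E[\sigma_*(Z)H_j(Z)]$. With $F$ held fixed, define
$$
K=\mathbb E[\phi\phi^T],\qquad K_y=\mathbb E[\phi y],\qquad S=K+\lambda I,\qquad K[h]=\mathbb E[h(\phi)\phi\phi^T].
$$
The symbol $o(1)S$ denotes a symmetric matrix lying between $-\epsilon_mS$ and $\epsilon_mS$ for some $\epsilon_m\to0$.

**Suppositions.** Fix $\lambda>0$ and an integer $B\ge1$, and let $m\to\infty$.

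- **S.1** The input $x$ is Gaussian, or a mixture of Gaussians with weights at least $1/B$. The dimension, means and covariances are arbitrary.
- **S.2** The label has any joint law with $x$ such that $\mathbb Ey^4\le B$.
- **S.3** We have $k\le Bm$ and $0\le\nu\le B$. The matrix $F$ is deterministic, with $\mathbb E\|Fx\|^2\le Bm$.
- **S.4** One of the following holds.
  - **(a)** The activation $\sigma$ is $B$-Lipschitz and $|\sigma(0)|\le B$.
  - **(b)** The activation is a fixed measurable function with $|\sigma(v)|\le B(1+|v|)^B$. Also $x\sim\mathcal N(0,\Sigma)$ and $\max_{a,b}|(F\Sigma F^T-I)_{ab}|\le m^{-\epsilon}$ for a fixed $\epsilon\in(0,1]$.

**Discussion of Assumptions.** S.3 is a normalization, and it permits $K$ to have eigenvalues of order $m$. A random $F$ independent of the training sample is handled by conditioning, provided the suppositions hold with probability tending to one. This includes first layers trained on a separate batch.

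In model (2) we always take $n\asymp m\asymp k$ and fix $\nu,\sigma,\sigma_*$, with both functions of polynomial growth. Then S.1–S.3 hold with high probability for every $\theta$, by Chebyshev's inequality. The entries of $F\Sigma F^T-I$ are uniformly $O((n^{-1/2}+\theta/n)\log n)$ with high probability. Hence S.4(b) holds whenever $\theta=O(n^\beta)$ with $\beta<1$, and the setting of [1] is contained in ours.

## 4 Main Results

We first state the general formulas. We then determine when they depend only on second moments, and evaluate them in model (2).

### 4.1 Exact Errors under Arbitrary Covariance

Let $\bar R$ be the unique positive definite solution of
$$
\bar R^{-1}=\lambda I+K[\pi],\qquad \pi(v)=\frac1{1+v^T\bar Rv/m}.\tag{4}
$$
Let $\bar w$ attain the minimum in the weighted population problem
$$
\bar{\mathcal T}=\min_w\ \mathbb E\big[\pi(\phi)(y-w^T\phi)^2\big]+\lambda\|w\|^2.\tag{5}
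$$
Finally, set
$$
(\mathcal Ah)(v)=\frac{\pi(v)^2}{m}\,v^T\bar RK[h]\bar Rv,\qquad \chi=\sum_{j\ge0}\mathcal A^j1,\qquad \bar{\mathcal G}=\mathbb E\big[\chi(\phi)(y-\bar w^T\phi)^2\big].\tag{6}
$$
Appendix A shows that these objects are well defined for large $m$. None of them involves the training sample.

**Theorem 1.** *Under S.1–S.4,*

*(i) $\mathcal T-\bar{\mathcal T}\to0$ in probability;*

*(ii) $\mathcal G-\bar{\mathcal G}\to0$ in probability.*

*Under S.4(a), both differences are $O_{\mathbb P}((\log m)^{-1/4})$, with constants depending only on $B$ and $\lambda$.*

*Proof.* Proposition 6 in Appendix A bounds both differences for an arbitrary feature distribution, in terms of a fourth-moment constant and a leverage bound. Appendix B verifies its hypotheses. ∎

In particular, Theorem 1 covers ReLU in model (2) for every sequence $\theta\ge0$. It also covers any number of spikes and power-law spectra of any exponent.

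### 4.2 Universality of Random Features

Let $\rho\ge\lambda$ be the unique solution of the first equation below, and define $d_2$ and $V$ by the other two:
$$
\frac\lambda\rho+\frac1m\operatorname{tr}K(K+\rho I)^{-1}=1,\qquad d_2=\frac1m\operatorname{tr}K^2(K+\rho I)^{-2},\qquad V(r)=\min_w\ \mathcal L(w)+r\|w\|^2.\tag{7}
$$

**Theorem 2.** *Assume S.1–S.4 with $x\sim\mathcal N(0,\Sigma)$. In case (a), assume also $\|F\Sigma F^T\|=o(m/\log m)$. Then*
$$
\mathcal T=\frac\lambda\rho V(\rho)+o_{\mathbb P}(1),\qquad \mathcal G=\frac{V(\rho)-\rho V'(\rho)}{1-d_2}+o_{\mathbb P}(1).\tag{8}
$$
*Suppose a second such model has the same labels, and its moments satisfy $\hat K=K+o(1)S$ and $\|\hat K_y-K_y\|_{S^{-1}}\to0$. Then its errors differ from $\mathcal T$ and $\mathcal G$ by $o_{\mathbb P}(1)$.*

*Proof.* Appendix C shows that $\pi$ and $\chi$ may be replaced in Theorem 1 by the constants $\lambda/\rho$ and $(1-d_2)^{-1}$. ∎

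In model (2), the condition in case (a) holds when $\theta=o(n/\log n)$. The matching conditions are weaker than those of [1], which require polynomial decay in unweighted norms.

### 4.3 Closed Forms under Spiked Covariance

Consider model (2) with $\theta=O(n^\beta)$. Since this is only an upper bound, we may take $\beta\in[1/2,1)$. Put $J=\lfloor1/(1-\beta)\rfloor$ and assume
$$
\mu_j\ne0\ \Longrightarrow\ \mu_{j-2}\ne0\qquad(2\le j\le J).\tag{9}
$$
Every odd activation satisfies (9) when $\beta<2/3$. ReLU satisfies it for all $J$. So does tanh, whose odd coefficients are all nonzero because $\tanh'$ has a positive Fourier transform.

Let $\mu_*^2=\nu^2+\sum_{j\ge2}\mu_j^2/j!$. Define the function $\psi>0$, and now a deterministic $\rho\ge\lambda$, by
$$
\frac1{\psi(r)}=r+\mu_*^2+\frac{\mu_1^2}{1+\mu_1^2\psi(r)k/n},\qquad \frac\lambda\rho+\frac km\big(1-\rho\psi(\rho)\big)=1.\tag{10}
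$$
With $t=\frac{1+\theta}{n+\theta}$ and $\bar\alpha^2=\frac{(1+\theta)\alpha^2}{1+\theta\alpha^2}$, put
$$
a_j^2=\frac{\tilde\mu_j^2\bar\alpha^{2j}}{j!},\quad \ell_j=\mu_j^2kt^j\quad(0\le j\le J),\qquad a_\perp^2=\tilde\mu_1^2(1-\bar\alpha^2),\quad \ell_\perp=\frac{\mu_1^2k}n.\tag{11}
$$

**Theorem 3.** *In this setting, evaluate $\psi$ and $\psi'$ at $\rho$, and let $h_i=\ell_i\psi/(1+\ell_i\psi)$. With sums over $i\in\{\perp,0,\dots,J\}$,*
$$
\mathcal T=\frac\lambda\rho\Big(\mathbb Ey^2-\sum_ia_i^2h_i\Big)+o_{\mathbb P}(1),
$$
$$
\mathcal G=\frac{\mathbb Ey^2-\sum_ia_i^2h_i\big[1-\frac{\rho\psi'}\psi(1-h_i)\big]}{1-\frac km(1-2\rho\psi-\rho^2\psi')}+o_{\mathbb P}(1).\tag{12}
$$

*Proof.* Appendix D computes the spectrum of $K$ and the function $V$. Substituting them in (8) gives the result. ∎

**Interpretation.** The number $a_j^2$ is the energy of the label at Hermite order $j$ along the spike, and $h_j$ is the fraction of that component which is learned. The index $\perp$ refers to the linear component orthogonal to the spike. Thus alignment determines how much signal is available, while spike magnitude determines how much of it is learned.

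### 4.4 The Two Sides of the Phase Boundary

**Corollary 4.** *In the setting of Theorem 3, let $\nu=0$ and $l\ge2$. Let $p$ be the least $j\ge l$ with $\mu_j\tilde\mu_j\ne0$. Then $\mathcal G_{\hat\sigma_l}-\mathcal G_\sigma=\Delta_n+o_{\mathbb P}(1)$ for a deterministic sequence*
$$
\Delta_n\asymp\Big[\min(1,\theta\alpha^2)\,\min\big(1,\theta/n^{1-1/p}\big)\Big]^p.
$$
*If there is no such $p$, take $\Delta_n=0$. The same statement holds for the training errors.*

*Proof.* The surrogate (3) satisfies (9) and has the same $\mu_1$ and $\mu_*$, hence the same $\psi$ and $\rho$. Its formulas are those of $\sigma$ with the terms $j\ge l$ deleted. Since $\psi$ is the Stieltjes transform of a law on $[0,\infty)$, the bracket in (12) lies in $[1,2]$ and the denominator lies in $[\lambda/\rho,1]$. The gap is therefore comparable to $\sum_{j=l}^Ja_j^2\min(1,\ell_j)$.

If $p>J$ or $\theta\le1$, both this sum and the claimed expression are $o(1)$. Otherwise the sum is comparable to its term $j=p$. Moreover $\bar\alpha^2\asymp\min(1,\theta\alpha^2)$ and $\ell_p\asymp\theta^p/n^{p-1}$. ∎

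**The linear side.** For odd $\sigma$ and $\beta<2/3$, the RFM is equivalent to the noisy linear model for every teacher and every alignment. So throughout the range of the theorems in [1], their polynomial surrogate is asymptotically no better than the linear one. Their sufficient condition for linearity is not necessary.

**The nonlinear side.** With ReLU as activation and teacher, a nonvanishing gain occurs exactly when $\theta\gtrsim n^{1/2}$ and $|\alpha|\gtrsim\theta^{-1/2}$. With tanh in both roles, the first condition becomes $\theta\gtrsim n^{2/3}$. In both cases the alignment may tend to zero.

## 5 Crossing the Universality Boundary

At $\beta=1$, no formula in terms of second moments can hold.

**Proposition 5.** *In model (2), let $\sigma=\tanh$, $\nu=0$, $\xi=\gamma$, and $\theta=\theta_0n$ with $\theta_0>0$ fixed. There are $c_0>0$ and two bounded teachers with identical $K$, $K_y$ and $\mathbb Ey^2$ whose training errors differ by at least $c_0$, with probability tending to one.*

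*Proof.* Put $s=\gamma^Tx/\sqrt{1+\theta}$ and $y_M=\mathbf 1\{|s|\ge M\}/\sqrt{\mathbb P(|Z|\ge M)}$ for $M\ge0$. As functions of $x$, both $y_M$ and $\pi(\phi)$ are even, while $\phi$ is odd. Hence $K_y=0$, $\mathbb Ey_M^2=1$, $\bar w=0$, and
$$\bar{\mathcal T}_M=\mathbb E[\pi(\phi)\mid s\ge M].$$
Since $\|\phi\|^2\le k$, we have $\pi(\phi)\ge1/C$ and $S^{-1}\preceq\bar R\preceq CS^{-1}$. Here and below $C$ does not depend on $M$.

For $M=0$, this gives $1-\bar{\mathcal T}_0\ge\operatorname{tr}(KS^{-1})/(Cm)$. Projecting the features on linear functions of $x$ shows that $K\succeq K_1:=UFF^TU$, where $U=\operatorname{diag}(\mathbb E\tanh'(f_a^Tx))$. With high probability, $\|K_1\|\le C$, every $\|f_a\|^2$ is at least $1/C$, and half of the preactivation variances are at most $3$. Thus $\operatorname{tr}(KS^{-1})\ge\operatorname{tr}K_1/(\|K_1\|+\lambda)\ge k/C$. It follows that $\bar{\mathcal T}_0\le1-3c_0$ for some $c_0>0$.

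For general $M$, let $\bar v=\mathbb E[\phi\mid s\ge M]$. Then $\bar v\bar v^T\preceq K/\mathbb P(s\ge M)$, so $\bar v^T\bar R\bar v/m\to0$. Writing $u_a=\sqrt{n+\theta}\,f_a^T\gamma$, we obtain
$$
1-\bar{\mathcal T}_M\le\frac{\mathbb E[\phi^T\bar R\phi\mid s\ge M]}m\le o(1)+\frac1{\lambda m}\sum_a\mathbb E\big[(\phi_a-\operatorname{sign}u_a)^2\mid s\ge M\big].
$$
The summands are bounded and i.i.d. over the rows of $F$. Now $f_a^Tx$ is $\sqrt t\,u_as$ plus an independent term of second moment at most one, and $t$ is bounded below. So the mean of a summand tends to zero as $M\to\infty$, uniformly in $n$. For a large fixed $M$ we get $\bar{\mathcal T}_M\ge1-c_0$ with high probability. Apply Theorem 1 to $y_0$ and $y_M$. ∎

## 6 Conclusion

One weighted population problem describes random feature ridge regression for spikes of every size. It reduces to Gaussian equivalence for $\beta<1$, where it gives the exact phase boundary, and it remains valid after Gaussian equivalence fails. Our results concern the squared loss with fixed $\lambda>0$. For $\theta\gtrsim n$, we have not reduced the matrix equation (4) to scalar equations. For $n/\log n\lesssim\theta\ll n$, Theorem 1 applies to Lipschitz activations, but we have not determined whether (8) holds.

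## Appendix A. Ridge Regression with Arbitrary Features

In this appendix $(\phi,y)$ is any random pair in $\mathbb R^k\times\mathbb R$ with finite fourth moments. For $\tau\in[0,1]$, consider the following extension of (4):
$$
\bar R_\tau^{-1}=\lambda I+\tau K+K[\pi_\tau],\qquad \pi_\tau=\frac1{1+\delta_\tau},\qquad \delta_\tau(v)=\frac{v^T\bar R_\tau v}m.\tag{13}
$$

The inverse of the right side is continuous and increasing in $\bar R_\tau\succeq0$, with values between $(\lambda I+2K)^{-1}$ and $\lambda^{-1}I$. Iteration from zero therefore converges to a positive definite solution. Suppose $R,R'$ are solutions and the least $c$ with $R\preceq cR'$ exceeds one. Then (13) gives $R^{-1}\succeq c^{-1}R'^{-1}+(1-c^{-1})\lambda I$. Hence $R\prec cR'$, a contradiction. By symmetry the solution is unique.

**Proposition 6.** *Let $\mathbb Ey^4\le1$, $1\le\kappa\le m/16$, $0\le\tau_0\le1/2$ and $2\le D\le D'$. Put*
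$$
\Omega=\{v:\ v^T(\lambda I+\tau_0K)^{-1}v\le Dm,\ \ \|v\|^2\le\lambda D'm\}.
$$
*Suppose that $\mathbb E(w^T\phi)^4\le\kappa\|w\|_S^4$ for all $w$, and that $\eta:=m\,\mathbb P(\phi\notin\Omega)\le1$. Let $\mathcal E$ be the event that all training features lie in $\Omega$. Then $\mathbb P(\mathcal E)\ge1-\eta$ and, for an absolute constant $c_1$,*
$$
\mathbb E\big[(|\mathcal T-\bar{\mathcal T}|+|\mathcal G-\bar{\mathcal G}|)\mathbf 1_{\mathcal E}\big]\le D^{c_1}(\kappa/m)^{1/4}+D'^{\,c_1}\tau_0.
$$

The requirement $\kappa=o(m)$ for a vanishing bound cannot be relaxed to $O(m)$. Take $k=1$, $y=1$ and $\phi=1+\sqrt m\,\mathbf 1_A$ with $\mathbb P(A)=1/m$. Then $\mathcal T$ converges in law to $1-(1+\lambda+N)^{-1}$, where $N$ is Poisson with mean one.

*Proof.* The bound on $\mathbb P(\mathcal E)$ is a union bound. Put $\varepsilon=\sqrt{\kappa/m}\le1/4$ and $\phi^\circ=\phi\mathbf 1\{\phi\in\Omega\}$. Let $K^\circ$ and $\mathcal L^\circ$ be the second moment and the risk for $\phi^\circ$. By Cauchy–Schwarz,
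$$
0\preceq K-K^\circ\preceq\varepsilon S,\qquad \mathbb E\big[(y^2+(y-w^T\phi)^2)\mathbf 1\{\phi\notin\Omega\}\big]\le3\varepsilon(1+\|w\|_S^2).\tag{14}
$$

In Steps 1–4, fix $\tau\in[0,1]$. Let $D_*=D$ if $\tau\ge\tau_0$, and $D_*=D'$ otherwise. The letter $C$ denotes any quantity bounded by an absolute power of $D_*$. Set $\Lambda=\lambda I+\tau K^\circ\preceq S$. From (14),
$$
\lambda I+K^\circ\succeq S/2,\qquad \|v\|_{\Lambda^{-1}}^2\le2D_*m\quad\text{and}\quad\delta_\tau(v)\le D_*\qquad(v\in\Omega).\tag{15}
$$
With $p_\tau=\tau+\pi_\tau$, we compare
$$
\Phi(\tau)=\min_w\ \frac1m\sum_i(y_i-w^T\phi_i^\circ)^2+\lambda\|w\|^2+\tau\mathcal L^\circ(w),
$$
$$
\bar\Phi(\tau)=\min_w\ \mathbb E[p_\tau(\phi)(y-w^T\phi)^2]+\lambda\|w\|^2.
$$

**Step 1: the deterministic problem.** We show that $\bar\Phi$ is twice continuously differentiable, with
$$
|\bar\Phi'|+|\bar\Phi''|\le C,\qquad \bar\Phi'(0)=\bar{\mathcal G}.\tag{16}
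$$
Drop the subscript $\tau$. By (15), $S/C\preceq\bar R^{-1}\preceq2S$. On the Banach space of bounded measurable functions, (13) reads $p=\tau+\Psi(p)$, where
$$\Psi(p)(v)=\big(1+v^T(\lambda I+K[p])^{-1}v/m\big)^{-1}.$$
This map is smooth near $p$. Its derivative is the operator $\mathcal A$ of (6), formed with $\bar R_\tau$ and $\pi_\tau$. Its second derivative has norm at most $C$, because $\pi\delta\le1$ and $\|\bar R^{1/2}K[h]\bar R^{1/2}\|\le C\|h\|_\infty$.

Let $\zeta=(1+D_*)^{-2}/4$ and $h_*=\pi(1-\pi)+\zeta$. By (15), $\lambda I+K[\pi^2]\succeq2\zeta S$. Hence
$$
K[h_*]\preceq\bar R^{-1}-(\lambda I+K[\pi^2])+\zeta S\preceq(1-\zeta/2)\bar R^{-1}.
$$
Since $\pi^2\delta=\pi(1-\pi)$, it follows that $\mathcal Ah_*\le(1-\zeta/2)h_*$. The operator $\mathcal A$ preserves positivity and $\zeta\le h_*\le1$, so $\|\mathcal A^j\|\le\zeta^{-1}(1-\zeta/2)^j$. Thus the series for $\chi$ converges and $\|(I-\mathcal A)^{-1}\|\le C$.

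By the implicit function theorem and uniqueness in (13), $p$ is smooth in $\tau$. Its derivatives are $\dot p=\chi$ and $\ddot p=(I-\mathcal A)^{-1}\Psi''[\chi,\chi]$, both bounded by $C$. The minimizer satisfies $\|\bar w\|_S\le C$. Writing $\bar e=y-\bar w^T\phi$, we have
$$
\bar\Phi'=\mathbb E[\chi\bar e^2],\qquad \bar\Phi''=\mathbb E[\ddot p\,\bar e^2]-2\big\|\mathbb E[\chi\bar e\phi]\big\|_{\bar R}^2.
$$
This proves (16).

**Step 2: leaving two samples out.** In Steps 2–4, $\phi_i$ denotes the truncated feature $\phi_i^\circ$. Let the label $Y$ be either $y$ or $0$, let $w_0$ be deterministic, and let $N\in\{m-1,m\}$. Define
$$
\hat w=\arg\min_w\ \frac1m\sum_{i\le N}(Y_i-w^T\phi_i)^2+\|w-w_0\|_\Lambda^2,\qquad R=\Big(\Lambda+\frac1m\sum_{i\le N}\phi_i\phi_i^T\Big)^{-1}.
$$
Let $e=Y-\hat w^T\phi^\circ$ be the residual on a fresh sample, and let $\mathbb E'$ average over that sample only. Put $b=\mathbb E'[e\phi^\circ]$ and $M=(\mathbb EY^4)^{1/2}+\|w_0\|_\Lambda^2$. We claim
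$$
\mathbb E(\mathbb E'e^2)^2\le CM^2,\qquad \mathbb E\,b^TRb\le CM,\qquad \mathbb E\|\hat w\|_S^4\le CM^2.\tag{17}
$$

Fit the same problem on $N+2$ samples, and let $r$ be its vector of residuals. Comparison with $w=0$ gives $\|r\|^2\le\sum_iY_i^2+m\|w_0\|_\Lambda^2$, so $\mathbb E\|r\|^4\le Cm^2M^2$. Let $H_{ij}=\phi_i^T\Lambda^{-1}\phi_j/m$ and $G=(I+H)^{-1}$. Then $r=G\,(Y_i-w_0^T\phi_i)_i$ and $0\prec G\preceq I$.

For $i\ne j$, let $R^{(ij)}$ be the resolvent of the fit that omits both samples, and let $e_i,e_j$ be that fit's residuals on them. The Schur complement and Woodbury formulas give
$$
A:=\begin{pmatrix}G_{ii}&G_{ij}\\G_{ij}&G_{jj}\end{pmatrix}^{-1}=I_2+\frac1m\big(\phi_a^TR^{(ij)}\phi_{a'}\big)_{a,a'\in\{i,j\}},\qquad \binom{e_i}{e_j}=A\binom{r_i}{r_j}.
$$
By (15), $I_2\preceq A\preceq CI_2$. Hence $G_{ii}$, $G_{jj}$ and $G_{ii}G_{jj}-G_{ij}^2$ are at least $1/C$. Inverting the $2\times2$ matrix explicitly gives
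$$
\Big|e_ie_j-\frac{r_ir_j}{G_{ii}G_{jj}}\Big|\le C|G_{ij}|(r_i^2+r_j^2),\qquad \Big|A_{ij}+\frac{G_{ij}}{G_{ii}G_{jj}}\Big|\le CG_{ij}^2.
$$
With $\tilde r_i=r_i/G_{ii}^2$, we deduce
$$
e_i^2e_j^2\le Cr_i^2r_j^2+CG_{ij}^2(r_i^4+r_j^4),\qquad |e_ie_jA_{ij}+\tilde r_iG_{ij}\tilde r_j|\le CG_{ij}^2(r_i^2+r_j^2).
$$
Sum over pairs, using $\sum_jG_{ij}^2\le1$ and $\|G-\operatorname{diag}G\|\le1$. This yields
$$\sum_{i\ne j}e_i^2e_j^2\le C\|r\|^4,\qquad \Big|\sum_{i\ne j}e_ie_jA_{ij}\Big|\le C\|r\|^2.$$
The two omitted samples are independent of each other and of the fit. Therefore each pair satisfies $\mathbb E[e_i^2e_j^2]=\mathbb E(\mathbb E'e^2)^2$ and $\mathbb E[e_ie_jA_{ij}]=\mathbb E[b^TRb]/m$. There are at least $m^2$ ordered pairs, which proves the first two bounds in (17).

The third follows from (15) and the inequalities
$$\hat w^TK^\circ\hat w\le2\mathbb EY^2+2\mathbb E'e^2,\qquad \lambda\|\hat w\|^2\le4\|w_0\|_\Lambda^2+\frac2m\sum_iY_i^2.$$

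We use two instances of this setup.

- **(I)** Take $Y=0$ and $w_0=\Lambda^{-1}v$ with $v\in\Omega$. Then $\hat w=Rv$ and $M\le Cm$.
- **(II)** Take $Y=y$, and complete the square as $\lambda\|w\|^2+\tau\mathcal L^\circ(w)=\|w-w_0\|_\Lambda^2+c_\tau$, where $c_\tau\ge0$. Then $M\le2$. For $N=m$ we have $\Phi'=\mathbb E'e^2$ and $\Phi''=-2b^TRb$.

In particular,
$$
\mathbb E|\Phi'|+\mathbb E|\Phi''|\le C.\tag{18}
$$

**Step 3: concentration.** From now on $N=m$, and the subscript $-1$ means that sample $1$ is omitted. For $v\in\Omega$, the Sherman–Morrison formula gives
$$0\le v^T(R_{-1}-R)v/m\le(v^TR_{-1}\phi_1)^2/m^2.$$
By (17) in instance (I), the right side has second moment at most $\kappa\,\mathbb E\|R_{-1}v\|_S^4/m^4\le C\kappa/m^2$.

The Efron–Stein inequality [22] states that $\operatorname{Var}X\le\sum_i\mathbb E(X-X_i)^2$ whenever each $X_i$ does not depend on sample $i$. Hence the function $d=d_0$, where $d_0(v)=v^T(\mathbb ER)v/m$, satisfies
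$$
\sup_{v\in\Omega}\ \mathbb E\big(v^TR_{-1}v/m-d(v)\big)^2\le C\varepsilon^2.\tag{19}
$$

Now write $e_1=Y_1-\hat w_{-1}^T\phi_1$. In instance (II), $0\le\Phi-\Phi_{-1}\le e_1^2/m$, and $\mathbb Ee_1^4\le C\kappa$ by (17). Thus
$$
\operatorname{Var}\Phi(\tau)\le C\varepsilon^2.\tag{20}
$$

**Step 4: the mean.** Let $d:\Omega\to[0,2D_*]$ be a deterministic function satisfying (19). Let $w_d$ minimize
$$
\mathbb E\frac{(Y-w^T\phi^\circ)^2}{1+d(\phi^\circ)}+\|w-w_0\|_\Lambda^2,\quad\text{and put}\quad R_d^{-1}=\Lambda+\mathbb E\frac{\phi^\circ\phi^{\circ T}}{1+d(\phi^\circ)}\succeq S/C.\tag{21}
$$
Write $q_1=\phi_1^TR_{-1}\phi_1/m$. The first training residual is $r_1=e_1/(1+q_1)$. Stationarity and exchangeability give
$$
\Lambda(\mathbb E\hat w-w_0)=\mathbb E[\phi_1r_1],\qquad \hat w-\hat w_{-1}=R_{-1}\phi_1r_1/m.
$$
Conditioning on $\phi_1$ and using instance (I), we have $\mathbb E\|R_{-1}\phi_1\|_S^2\le Cm$. Therefore $\|\mathbb E\hat w-\mathbb E\hat w_{-1}\|_S\le C\sqrt{M/m}\le C\varepsilon\sqrt M$.

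For any function $X$ of sample $1$ alone, Cauchy–Schwarz and (19) give
$$
\Big|\mathbb E[Xr_1]-\mathbb E\frac{Xe_1}{1+d(\phi_1)}\Big|\le(\mathbb Ee_1^2)^{1/2}\big(\mathbb E[X^2(q_1-d(\phi_1))^2]\big)^{1/2}\le C\varepsilon\sqrt{M\,\mathbb EX^2}.\tag{22}
$$
By independence, $\hat w_{-1}$ may be replaced by its mean in the second expectation. Taking $X=u^T\phi_1$ then shows that $|u^TR_d^{-1}(\mathbb E\hat w-w_d)|\le C\varepsilon\sqrt M\|u\|_S$ for every $u$. Choosing $u=\mathbb E\hat w-w_d$, we obtain
$$
\|\mathbb E\hat w-w_d\|_S+\|\mathbb E\hat w_{-1}-w_d\|_S\le C\varepsilon\sqrt M.\tag{23}
$$

For any measurable $d:\Omega\to[0,2D_*]$, define $(\Gamma d)(v)=v^TR_dv/m$, which has values in the same interval. Both $d_0$ and $\delta$ are approximate fixed points of $\Gamma$:

- Instance (I) of (23), together with (15) and $\Lambda\preceq S$, gives $\sup_\Omega|d_0-\Gamma d_0|\le C\varepsilon$.
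- By (14), $0\preceq\bar R^{-1}-R_\delta^{-1}\preceq2\varepsilon S\preceq C\varepsilon R_\delta^{-1}$. Hence $\sup_\Omega|\delta-\Gamma\delta|\le C\varepsilon$.

Use the metric $\operatorname{dist}(d,d')=\sup_\Omega|\log\frac{1+d}{1+d'}|$. From (21), $\Gamma d\le e^{\operatorname{dist}(d,d')}\Gamma d'$. The function $u\mapsto\log(1+e^u)$ has slope at most $2D_*/(1+2D_*)$ where $e^u\le2D_*$. So $\Gamma$ is a contraction with this constant, and $\sup_\Omega|d_0-\delta|\le C\varepsilon$. Consequently (19), (22) and (23) hold with $d=\delta$.

In instance (II), stationarity gives
$$\Phi=\frac1m\sum_ir_iy_i-w_0^T\Lambda(\hat w-w_0)+c_\tau.$$
Apply (22) with $X=y_1$, and then (23). Up to an error $C\varepsilon$, the mean $\mathbb E\Phi$ equals
$$
\mathbb E[\pi(\phi^\circ)y(y-w_\delta^T\phi^\circ)]-w_0^T\Lambda(w_\delta-w_0)+c_\tau=\min_w\ \mathbb E[p(\phi^\circ)(y-w^T\phi^\circ)^2]+\lambda\|w\|^2.
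$$
The equality is stationarity in (21). By (14), the last objective differs from that of $\bar\Phi$ by at most $6\varepsilon(1+\|w\|_S^2)$. Both minimizers have $\|w\|_S\le C$. Together with (20), this gives
$$
\mathbb E|\Phi(\tau)-\bar\Phi(\tau)|\le C\varepsilon.\tag{24}
$$

**Step 5: differentiation.** Let $\Delta=\Phi-\bar\Phi$ and $h=\sqrt\varepsilon\le1/2$. We allow the absolute constant $c_1$ to increase from line to line. By (16), (18) and (24),
$$
\mathbb E|\Delta'(\tau_0)|\le\frac{\mathbb E|\Delta(\tau_0+h)|+\mathbb E|\Delta(\tau_0)|}h+\int_{\tau_0}^{\tau_0+h}\mathbb E|\Delta''|\,d\tau\le D^{c_1}\sqrt\varepsilon.
$$
Integrating (16) and (18) over $[0,\tau_0]$ then gives
$$\mathbb E|\Delta(0)|+\mathbb E|\Delta'(0)|\le D^{c_1}\sqrt\varepsilon+D'^{\,c_1}\tau_0,\qquad \mathbb E\Phi'(0)\le D^{c_1}+D'^{\,c_1}\tau_0.$$
On $\mathcal E$ we have $\mathcal T=\Phi(0)$, and (14) gives $|\mathcal G-\Phi'(0)|\le3\varepsilon(1+\|\hat w\|_S^2)$. Finally, $\|\hat w\|_S^2\le4+4\Phi'(0)+2\Phi(0)$ by (15), and $\mathbb E\Phi(0)\le1$. These bounds prove the proposition. ∎

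## Appendix B. Proof of Theorem 1

From here on, $C$ denotes a constant independent of $m$. We use five standard facts about a standard Gaussian vector $g$ [22, 23].

- **G1 (logarithmic Sobolev).** $\operatorname{Ent}(h^2):=\mathbb E[h^2\log(h^2/\mathbb Eh^2)]\le2\mathbb E\|\nabla h\|^2$.
- **G2 (isoperimetry).** If $\mathbb P(g\in A)\ge1/2$, then $\mathbb P(\operatorname{dist}(g,A)>b)\le e^{-b^2/2}$. Hence an $L$-Lipschitz function is within $bL$ of its median with probability at least $1-2e^{-b^2/2}$.
- **G3 (shifts).** If $A=-A$, then $\mathbb P(g\in A+u)\ge e^{-\|u\|^2/2}\mathbb P(g\in A)$.
- **G4 (hypercontractivity).** A polynomial $P$ of degree $L$ satisfies $\|P\|_q\le(q-1)^{L/2}\|P\|_2$ for $q\ge2$.
- **G5 (Mehler and Schur).** Let $v\sim\mathcal N(0,Q)$, where $Q$ has unit diagonal, and let $h_a=\sum_jh_{aj}H_j/\sqrt{j!}$. The degree-$j$ components of $h_a(v_a)$ and $h_b(v_b)$ have inner product $h_{aj}h_{bj}Q_{ab}^j$, and different degrees are orthogonal. The entrywise powers satisfy $\|Q^{\circ j}\|\le\|Q\|$ for $j\ge1$.

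Rescale $y$ so that $\mathbb Ey^4\le1$.

**Case (a): fourth moments.** Work within one mixture component, with covariance $\Sigma$. There $\phi$ is a function of a standard Gaussian vector $g$ that includes the noise $z$. With $W=\sqrt2\operatorname{diag}(BF\Sigma^{1/2},\nu I)$,
$$
\|\phi(g)-\phi(g')\|\le\|W(g-g')\|,\qquad \|W\|_F^2\le B_1m,\qquad \|\phi(0)\|^2\le B_1m,
$$
where $B_1$ depends only on $B$. The second moment of $\phi$ in this component is at most $BK$.

Let $f=w^T\phi$ with $\|w\|_S\le1$. Then $\mathbb Ef^2\le B$ and $\|\nabla f\|^2\le B_1m/\lambda$. Jensen's inequality under the density $f^4/\mathbb Ef^4$ gives the first inequality below, and G1 gives the second:
$$
\mathbb Ef^4\,\log\frac{\mathbb Ef^4}{(\mathbb Ef^2)^2}\le\operatorname{Ent}(f^4)\le8\,\mathbb E[f^2\|\nabla f\|^2]\le Cm.
$$
Hence $\mathbb Ef^4\le Cm/\log m$. Averaging over components, we may take $\kappa=Cm/\log m$.

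**Case (a): leverage.** Put $b=\sqrt{2\log m}$ and $A=\{g:\|Wg\|^2\le2B_1m\}$. This set is symmetric and has probability at least $1/2$. By G2, outside an event of probability $e^{-b}/m$ we have $g\in A+u$ for some $\|u\|\le b+1$. For such $g$, $\|\phi(g)\|^2\le Cm\log m$.

Choose $u'$ with $\|u'\|\le b-1$ and $\|u-u'\|\le2$. By G3, the set $A+u'$ has probability at least $e^b/(4m)$. Each of its points $g'$ satisfies $\|W(g-g')\|\le5\sqrt{B_1m}$. Averaging over $g'\in A+u'$ gives, for every $w$,
$$
(w^T\phi(g))^2\le8Bme^{-b}\,w^TKw+50B_1m\|w\|^2.
$$
This implies $\phi(g)^T(\lambda I+e^{-b}K)^{-1}\phi(g)\le Cm$.

Proposition 6 therefore applies with $\tau_0=e^{-b}$, $D=C$, $D'=C\log m$ and $\eta\le e^{-b}$. Since $e^{-b}$ decays faster than every power of $\log m$, its bound is $O((\log m)^{-1/4})$.

**Case (b).** Lipschitz functions are dense in $L^2(\mathcal N(0,4))$. For $r\in[1/2,2]$, the density of $rZ$ is at most four times that of $2Z$. So for every $\zeta>0$ there is a Lipschitz $\sigma_\zeta$ with
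$$
\sup_{r\in[1/2,2]}\|\sigma(rZ)-\sigma_\zeta(rZ)\|_2\le\zeta.\tag{25}
$$
The Hermite tail of $\sigma(r\,\cdot)$ beyond degree $L$ has norm at most $\zeta+2\operatorname{Lip}(\sigma_\zeta)/\sqrt L$. Its supremum $\zeta_L$ over $r\in[1/2,2]$ thus tends to zero as $L\to\infty$.

Let $v$ be the vector of standardized preactivations and $Q$ its covariance. By S.4(b), $\|Q\|\le Cm^{1-\epsilon}$, and $\|Q^{\circ j}\|\le2$ for all $j\ge2/\epsilon$ and large $m$. Split $f=w^T\phi$, where $\|w\|_S\le1$, by polynomial degree. For $L\ge2/\epsilon$, G4 and G5 give
$$
f=f_{\le L}+f_{>L},\qquad \mathbb Ef_{\le L}^4\le9^L,\qquad \mathbb Ef_{>L}^2\le2\zeta_L^2/\lambda.\tag{26}
$$

Next, $\|\phi\|^2\le P:=C\sum_a(1+v_a^{2B}+z_a^2)$. Here $\mathbb EP\le Cm$, and $\operatorname{Var}P\le Cm^{2-\epsilon}$ by G5. Apply G4 to $P-\mathbb EP$. For a large constant $C_1$, both $\mathbb P(\|\phi\|^2>C_1m)$ and $\mathbb E[\|\phi\|^4\mathbf 1\{\|\phi\|^2>C_1m\}]$ decay faster than every power of $m$.

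Pointwise, $f^4\le16f_{\le L}^4+4f^2f_{>L}^2$ and $f^2\le\|\phi\|^2/\lambda$. Therefore
$$\mathbb Ef^4\le16\cdot9^L+Cm\zeta_L^2+o(1).$$
Since $L$ is arbitrary, $\kappa=o(m)$. Proposition 6 applies with $\tau_0=0$, bounded $D=D'$, and $\eta\to0$. ∎

## Appendix C. Proof of Theorem 2

Call a uniformly bounded sequence of functions $h$ *negligible* if
$$\sup_{\|w\|_S\le1}\mathbb E\big[|h(\phi)|(1+(w^T\phi)^2)\big]\to0.$$
Then $K[h]=o(1)S$, and $\mathbb E[|h|y^2]\to0$ by S.2. Note that $\operatorname{tr}K\le Cm$.

**Quadratic forms.** For deterministic $0\preceq A\preceq CI$, we claim that $\min(1,|\phi^TA\phi-\operatorname{tr}AK|/m)$ is negligible.

In case (a), $\|A^{1/2}\phi\|/\sqrt m$ has bounded second moment and Lipschitz constant $o((\log m)^{-1/2})$. By G2, for each fixed $\zeta>0$ and large $m$,
$$\mathbb P(|\phi^TA\phi-\operatorname{tr}AK|>\zeta m)\le m^{-2}.$$
Cauchy–Schwarz with $\kappa\le m$ proves the claim. Taking $A=I$ also shows that Proposition 6 applies with $\tau_0=0$ and bounded $D$.

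In case (b), replacing $\sigma$ by $\sigma_\zeta$ changes $\phi^TA\phi/m$ by $O(\zeta)$ in $L^1$. The preceding argument applies to $\sigma_\zeta$, because $\|F\Sigma F^T\|\le Cm^{1-\epsilon}$. Thus $(\phi^TA\phi-\operatorname{tr}AK)/m\to0$ in probability. By (26), the variables $(w^T\phi)^2$ with $\|w\|_S\le1$ are uniformly integrable. The claim follows.

In both cases, Step 1 of Appendix A gives $\bar R^{-1}\succeq S/C$ and $1\le\chi\le C$.

**The weight $\pi$.** Let $\pi_c=(1+\operatorname{tr}(K\bar R)/m)^{-1}$ and $\rho_c=\lambda/\pi_c$. By the claim, $\pi-\pi_c$ is negligible. Hence $\bar R^{-1}=\pi_c(K+\rho_cI)+o(1)S$, and
$$
1-\frac\lambda{\rho_c}=\frac{\pi_c}m\operatorname{tr}K\bar R=\frac1m\operatorname{tr}K(K+\rho_cI)^{-1}+o(1).
$$
The left side of the first equation in (7) has derivative at most $-\lambda/\rho^2$ in $\rho$. Both $\rho$ and $\rho_c$ lie in $[\lambda,C]$, so $\rho_c-\rho\to0$.

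The objective in (5) therefore differs from $(\lambda/\rho)(\mathcal L(w)+\rho\|w\|^2)$ by $o(1)(1+\|w\|_S^2)$. Both objectives are uniformly strongly convex in $\|\cdot\|_S$, so their minima and minimizers are asymptotically equal. This gives
$$\bar{\mathcal T}=\frac\lambda\rho V(\rho)+o(1),\qquad \mathcal L(\bar w)=V(\rho)-\rho V'(\rho)+o(1).$$

**The weight $\chi$.** We have $\chi=1+\pi^2\phi^TA\phi/m$ with $A=\bar RK[\chi]\bar R\preceq CI$. So $\chi-\chi_c$ is negligible, where $\chi_c=1+\pi_c^2\operatorname{tr}(AK)/m$. Substituting $K[\chi]=\chi_cK+o(1)S$ gives $\chi_c=1+\chi_cd_2+o(1)$. Since $1-d_2\ge\lambda/\rho$, we conclude that $\bar{\mathcal G}=\mathcal L(\bar w)/(1-d_2)+o(1)$. Theorem 1 now yields (8).

**Matching moments.** Under the matching conditions, the ordered eigenvalues of $K+\lambda I$ and $\hat K+\lambda I$ have ratios tending uniformly to one. Hence $\rho$ and $d_2$ agree up to $o(1)$. The two risks differ by $o(1)(1+\|w\|_S^2)$. By strong convexity, $V$ and $V-\rho V'$ also agree up to $o(1)$. ∎

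## Appendix D. Proof of Theorem 3

Choose a unit vector $\gamma'\perp\gamma$ with $\xi=\alpha\gamma+\sqrt{1-\alpha^2}\,\gamma'$. Let $s,s'$ be the standardized coordinates of $x$ along $\gamma,\gamma'$, and put $t'=1/(n+\theta)$. Giving $\bar\alpha$ the sign of $\alpha$, we have
$$
y=\sigma_*\big(\bar\alpha s+\sqrt{1-\bar\alpha^2}\,s'\big),\qquad f_a^Tx=\sqrt t\,u_as+\sqrt{t'}\,u'_as'+r_av_a.
$$
Here $u_a,u_a'$ are standard normal and $r_a^2\sim\chi^2_{n-2}/(n+\theta)$. The variable $v_a$ is the projection of $x$ on a uniformly random unit vector orthogonal to $\gamma,\gamma'$. The Gram matrix $Q$ of these unit vectors is independent of $(u,u',r)$.

Since $\max_a|r_a-1|=o_{\mathbb P}(1)$, the matrix $Q$ is within $o_{\mathbb P}(1)$ in norm of a Wishart matrix. So $\|Q\|\le C$ with high probability, and its spectrum follows the Marchenko–Pastur law with ratio $k/n$ [24].

Let $\bar\phi=\mathbb E[\phi\mid s,s']$ and $\tilde K=\mathbb E\operatorname{Cov}(\phi\mid s,s')$. For a fixed $\rho>0$,
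$$
K=\tilde K+\mathbb E\bar\phi\bar\phi^T,\qquad V(\rho)=\min_w\ \mathbb E(y-w^T\bar\phi)^2+w^T(\tilde K+\rho I)w.\tag{27}
$$

**Step 1: the bulk.** Let $K_0=\operatorname{Cov}(\sigma(v)+\nu z)$, which depends only on $Q$. By G5, $\|K_0\|\le C$ with high probability. Applying G5 conditionally on $(s,s')$ gives
$$
\big(\|w\|_{\tilde K}-\|w\|_{K_0}\big)^2\le\|Q\|\,\|w\|^2\max_a\mathbb E\big(\sigma(f_a^Tx)-\sigma(v_a)\big)^2.
$$
The maximum is $o_{\mathbb P}(1)$ by (25), since $\max_a(tu_a^2+t'u_a'^2+(r_a-1)^2)=o_{\mathbb P}(1)$. Hence $\|\tilde K-K_0\|=o_{\mathbb P}(1)$. Again by G5,
$$\|K_0-\mu_1^2Q-\mu_*^2I\|_F^2\le C\sum_{a\ne b}Q_{ab}^4=O_{\mathbb P}(1).$$
The first equation in (10) is the Marchenko–Pastur equation for $\mu_1^2Q+\mu_*^2I$. Thus $G_0=(K_0+\rho I)^{-1}$ satisfies $k^{-1}\operatorname{tr}G_0=\psi(\rho)+o_{\mathbb P}(1)$.

Let $P,P'$ be fixed polynomials in two variables, with $P$ centered under the standard Gaussian law. Then
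$$
\frac1k\sum_{a,b}P(u_a,u'_a)(G_0)_{ab}P'(u_b,u'_b)=\psi(\rho)\,\mathbb E[PP']+o_{\mathbb P}(1).\tag{28}
$$
Indeed, given $Q$, the left side has mean $\mathbb E[PP']\operatorname{tr}G_0/k$ and variance $O(1/k)$.

**Step 2: the conditional mean.** The function $\bar\sigma(q,r)=\mathbb E\sigma(q+rZ)$ is smooth for $r>0$. Its derivatives grow polynomially in $q$, uniformly for $r\in[1/2,2]$, and all $r_a$ lie in this interval with high probability. Put $\mu_j(r)=\partial_q^j\bar\sigma(0,r)$. Then $\mu_j(1)=\mu_j$, and the heat equation gives $\partial\mu_j(r)/\partial(r^2)=\mu_{j+2}(r)/2$.

Let $\bar t=n^{\beta-1}\ge n^{-1/2}$. Then $t'\le t\le C\bar t$ and $k\bar t^{J+1}\to0$. Also $\mathbb E|r_a^2-1|^i\le C_i\bar t^{\,i}$ for every $i$.

Expand $\bar\phi_a=\bar\sigma(\sqrt t\,u_as+\sqrt{t'}u'_as',r_a)$ to order $J$ in its first argument. We discard three kinds of terms. For each we give the expected squared norm, averaged also over $F$ on the event above.

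- The Taylor remainder contributes $O(k\bar t^{J+1})=o(1)$.
- Monomials of degree at least two that contain $s'$ contribute $O(kt't)=o(1)$.
- Suppose $j\le J$ and $\mu_j=0$. By (9), $\mu_{j+2i}=0$ whenever $j+2i\le J$. Taylor's theorem in $r^2$ gives $\mu_j(r)^2\le C|r^2-1|^{J+1-j}$. So the terms of degree $j$ contribute $O(k\bar t^{J+1})=o(1)$.

Up to a vector of mean square $o_{\mathbb P}(1)$, what remains is
$$
\bar\phi=\pm\sqrt{\ell_\perp}\,e_\perp s'+\sum_{j\le J:\ \mu_j\ne0}\pm\frac{\sqrt{\ell_j}}{j!}\,e_js^j.\tag{29}
$$
Here $e_j=u^{\circ j}/\sqrt k+o_{\mathbb P}(1)$ and $e_\perp=u'/\sqrt k+o_{\mathbb P}(1)$ in Euclidean norm.

By the min–max principle, all but $J+2$ eigenvalues of $\mathbb E\bar\phi\bar\phi^T$ are $o_{\mathbb P}(1)$. Therefore
$$
k^{-1}\operatorname{tr}(K+\rho I)^{-1}=\psi(\rho)+o_{\mathbb P}(1).\tag{30}
$$
In (27) we may replace $\tilde K$ by $K_0$ and $\bar\phi$ by (29), at a cost of $o_{\mathbb P}(1)$. Indeed, both before and after the replacement, the minimizer satisfies $\|w\|^2\le\mathbb Ey^2/\rho$ and has squared residual at most $\mathbb Ey^2$.

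**Step 3: the finite-dimensional problem.** It suffices to work along subsequences on which every $\ell_i$ converges in $[0,\infty]$. Discard the terms of (29) with $\ell_i\to0$. Call an index *free* if $\ell_i\to\infty$. Since $t\to0$, at most one degree $j_0$ has a finite positive limit, and $j_0\ge1$. If there is no such degree, or if $\ell_\perp=0$, omit the corresponding terms below.

By (9), whenever $j$ is free or equals $j_0$, the degrees $j-2,j-4,\dots$ are free. Hence the free monomials $s^j$ span the same space as the corresponding $H_j(s)$, and this space contains $s^{j_0}-H_{j_0}(s)$.

Given the values $q_i=w^Te_i$, the least value of $w^T(K_0+\rho I)w$ is $q^TN^{-1}q$, where $N_{ii'}=e_i^TG_0e_{i'}$. The Gram matrix of the $e_i$ converges to that of distinct Gaussian monomials, which is positive definite. Thus $N$ and $N^{-1}$ are bounded with high probability.

Let $b_j$ and $b_\perp$ be the coefficients of $s^j$ and $s'$ in $w^T\bar\phi$. They may be restricted to a fixed bounded set, and
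$$q_j=\pm j!\,b_j/\sqrt{\ell_j},\qquad q_\perp=\pm b_\perp/\sqrt{\ell_\perp}.$$
For free $j$ we have $q_j=o(1)$. We may therefore set these $q_j$ to zero in the penalty, leaving the corresponding $b_j$ unpenalized.

With those constraints equal to zero, subtracting multiples of free vectors from $e_{j_0}$ does not change the penalty. So we may replace $e_{j_0}$ by $H_{j_0}(u)/\sqrt k+o_{\mathbb P}(1)$. By (28), this vector and $e_\perp$ are asymptotically $G_0$-orthogonal to each other and to all free vectors. Their squared $G_0$-norms are $j_0!\,\psi$ and $\psi$, up to $o_{\mathbb P}(1)$. The penalty is thus
$$
\frac{j_0!\,b_{j_0}^2}{\ell_{j_0}\psi}+\frac{b_\perp^2}{\ell_\perp\psi}+o_{\mathbb P}(1).
$$

By G5, the squared coefficients of $y$ on the orthonormal functions $H_j(s)/\sqrt{j!}$ and $s'$ are $a_j^2$ and $a_\perp^2$. The free components are fitted exactly. Each penalized component contributes
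$$\min_b\ (a_i-b)^2+\frac{b^2}{\ell_i\psi}=\frac{a_i^2}{1+\ell_i\psi}.$$
All remaining components of $y$ are left unfitted. We conclude that
$$
V(\rho)=\mathbb Ey^2-\sum_ia_i^2\frac{\ell_i\psi(\rho)}{1+\ell_i\psi(\rho)}+o_{\mathbb P}(1).\tag{31}
$$

**Step 4: substitution.** In (30) and (31), the left sides and the main terms have first and second derivatives that are uniformly bounded on compact subsets of $(0,\infty)$. So both approximations hold uniformly on such sets, together with their first derivatives. The root $\rho$ of (7) therefore differs from that of (10) by $o_{\mathbb P}(1)$, and
$$d_2=\frac km(1-2\rho\psi-\rho^2\psi')+o_{\mathbb P}(1).$$
Finally, $h_i'=(\psi'/\psi)h_i(1-h_i)$. Substitution in (8) proves the theorem. ∎
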